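# A tight sample complexity analysis of vanilla policy gradient with log barrier regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Gower and Lazaric (2022) proved that vanilla policy gradient (PG), with a softmax tabular policy, a log barrier and constant hyperparameters, reaches average regret $\epsilon$ with $\widetilde O(\epsilon^{-6})$ samples. We show that the right exponent is $3$. For every small $\epsilon$ we construct one MDP, with six states, discount factor $1/2$ and $O(\log\epsilon^{-1})$ actions, on which the method needs $\widetilde\Omega(\epsilon^{-3})$ trajectories. This holds for every step size, barrier weight and batch size, even with an exact value baseline. We also prove a matching upper bound, polynomial in the other problem parameters. With batch size $m$, the iteration complexity is $\widetilde\Theta(\epsilon^{-2}+m^{-1}\epsilon^{-3})$. In particular, the best worst-case regret that constant hyperparameters can achieve over $N$ trajectories is $\widetilde\Theta(N^{2/3})$.

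## 1 Introduction

Softmax policy gradient can take exponential time to find a good policy (Li et al., 2021). Adding a log barrier gives polynomial convergence with exact gradients (Agarwal et al., 2021). With sampled gradients, Zhang et al. (2021) obtained average regret $\epsilon$ from $\widetilde O(\epsilon^{-6})$ samples, using learning phases and decreasing step sizes. Yuan et al. (2022, Cor. 4.11) obtained the same bound for the vanilla method, with no phases, constant hyperparameters, and any batch size up to order $\epsilon^{-3}$. In this paper we determine how far their guarantee can be improved.

Our first and main contribution is a lower bound of $\widetilde\Omega(\epsilon^{-3})$ trajectories. It holds on a single MDP, so the hyperparameters may be tuned with full knowledge of the instance. It combines three facts:

1. The barrier biases the policy, so its weight must be $\widetilde O(\epsilon)$.
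2. The method must resolve reward gaps of order $\epsilon$, so the step size per trajectory must be $\widetilde O(\epsilon)$.
3. With such parameters, the method moves from the uniform policy to a plateau with constant suboptimality, and stays for $\widetilde\Omega(\epsilon^{-2})$ trajectories.

Averaging out the plateau takes $\epsilon^{-1}$ times its length.

Our second contribution is an upper bound that matches the lower bound for every batch size. It lowers the known exponent from $6$ to $3$. Together, the bounds show that batches are free up to size about $\epsilon^{-1}$ and wasteful beyond it. Table 1 summarizes the results, and App. A reviews related work.

**Table 1.** Trajectories needed for average regret $\epsilon$ with softmax and log barrier. New results are in bold.

| Setting | Reference | Bound | Remarks |
|---|---|---|---|
| MDP | Zhang et al. (2021) | $\widetilde O(\epsilon^{-6})$ | Phases, decreasing step size |
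| MDP | Yuan et al. (2022) | $\widetilde O(\epsilon^{-6})$ | Constant hyperparameters |
| Bandit | Cesani et al. (2026) | $O(\epsilon^{-5})$ | Depends on the minimum reward gap |
| MDP | **Cor. 4.2** | $\widetilde O(\epsilon^{-3}+m\epsilon^{-2})$ | Constant hyperparameters, gap-free |
| MDP | **Thm. 3.1** | $\widetilde\Omega(\epsilon^{-3}+m\epsilon^{-2})$ | All constant hyperparameters |

## 2 Preliminaries

**Markov decision process (MDP).** An MDP has $S$ states, $n\ge2$ actions, rewards $\mathcal R(s,a)\in[-1,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$ with full support. Let $\kappa=1/(1-\gamma)$. We write $V^\pi$ and $A^\pi$ for the value and advantage functions, $J(\pi)=\rho^\top V^\pi$, and $V^*,J^*$ for the optimal values.

Fix a deterministic optimal policy with actions $a_s^*$ and transition matrix $P_*$. Its occupancy measure and mismatch coefficient are
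$$d^{*\top}=(1-\gamma)\rho^\top(I-\gamma P_*)^{-1},\qquad D=\max_s d^*(s)/\rho(s).$$

**Softmax with log barrier.** The policy is $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$. For $\lambda\ge0$, the objective is, up to an additive constant,
$$L_\lambda(\theta)=J(\theta)+\beta\sum_{s,a}\log\pi_\theta(a\mid s),\qquad \beta=\frac{\lambda}{Sn}.$$

**Policy gradient.** For a trajectory $(s_k,a_k,r_k)_{k<H}$, the REINFORCE (Williams, 1992) and GPOMDP (Baxter and Bartlett, 2001) estimators are, respectively,
$$\sum_{j<H}\gamma^jr_j\sum_{k<H}\nabla\log\pi_\theta(a_k\mid s_k),\qquad \sum_{j<H}\gamma^jr_j\sum_{k\le j}\nabla\log\pi_\theta(a_k\mid s_k).$$
Both have mean $\nabla J_H(\theta)$, where $J_H$ is the expected return truncated at horizon $H$.

Let $\hat g_t$ be the average of either estimator over $m$ independent trajectories of $\pi_t=\pi_{\theta_t}$. We allow $m=\infty$, meaning $\hat g_t=\nabla J_H(\theta_t)$. Vanilla PG with step size $\eta>0$ is
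$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta(\hat g_t+b_t),\qquad b_t(s,a)=\beta\big(1-n\pi_t(a\mid s)\big).\tag{1}$$
It uses $Tm$ trajectories in $T$ iterations, and its average regret is
$$\mathrm{AR}_T=J^*-\frac1T\sum_{t=0}^{T-1}\mathbb E[J(\theta_t)].$$
We write $\mathbb E_t$ for expectation given everything before batch $t$ is drawn.

In the lower bound we also allow a *baseline*. That is, we may subtract $\sum_{k<H}c_t(k,s_k)\nabla\log\pi_t(a_k\mid s_k)$ from each estimator, where the numbers $c_t(k,s)\in[-1,1]$ are chosen before batch $t$ is drawn. On our instance, this includes the exact value baseline $\gamma^kV^{\pi_t}(s)$.

## 3 Lower bound for constant hyperparameters

### 3.1 The hard MDP

Given a small $\epsilon>0$, set
$$C_0=3\cdot10^4,\qquad n=\lceil4C_0\log(1/\epsilon)\rceil,\qquad \Delta=n^4\epsilon.$$
The MDP $M_\epsilon$ has $\gamma=1/2$, actions $1,\dots,n$, and six states.

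| State | Action | Reward | Next state |
|---|---|---|---|
| $u$ | $1$ | $0$ | $s_\pm$ with probability $(1\pm\Delta)/2$ |
| $u$ | $2,\dots,n$ | $0$ | $s_\pm$ with probability $1/2$ |
| $v$ | $1$ | $0$ | $w$ |
| $v$ | $2$ | $0$ | $s_\bot$ |
| $v$ | $3,\dots,n$ | $-1/2$ | $s_\bot$ |
| $w$ | $1$ | $1$ | $s_\bot$ |
| $w$ | $2,\dots,n$ | $-1$ | $s_\bot$ |
| $s_\pm$ | any | $\pm1$ | $s_\bot$ |
| $s_\bot$ | any | $0$ | $s_\bot$ |

We set $\rho(u)=\rho(v)=1/4$ and $\rho(w)=1/n$, and split the remaining mass equally among the other three states. Thus $D\le n$.

Action $1$ is optimal everywhere. State $u$ penalizes large step sizes. States $v$ and $w$ create the plateau: until $w$ has been learned, action $1$ looks bad at $v$, and the method commits to action $2$.

### 3.2 Average regret lower bound

**Theorem 3.1.** There is an absolute constant $\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$. Run (1) on $M_\epsilon$ with REINFORCE or GPOMDP, any baseline, and any $\eta>0$, $\lambda\ge0$, $1\le m\le\infty$ and $H\ge2$. If $\mathrm{AR}_T\le\epsilon$, then
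$$T\ \ge\ \frac1{n^{22}}\max\left\{\frac1{m\epsilon^3},\ \frac1{\epsilon^2}\right\}.$$

Since $S$ and $\kappa$ are constants and $D\le n=O(\log\epsilon^{-1})$, the theorem rules out every sample complexity bound of the form $\mathrm{poly}(S,n,\kappa,D)\,\epsilon^{-3+c}$ with $c>0$.

The proof is by contradiction. Let $\bar m=\min\{m,1/\epsilon\}$ and suppose that
$$\mathrm{AR}_T\le\epsilon\qquad\text{and}\qquad T\bar m<n^{-22}\epsilon^{-3}.\tag{2}$$
The next three lemmas, all in the setting of Thm. 3.1, make the three facts of the introduction precise.

**Lemma 3.2.** Under (2), $n\beta\le128\epsilon$.

**Lemma 3.3.** Under (2), $\eta\le n^{10}\epsilon\,\bar m$.

**Lemma 3.4.** Suppose that $n\beta\le128\epsilon$ and $\eta/m\le n^{10}\epsilon$. Then with probability at least $1/2$,
$$\pi_t(1\mid v)\le\tfrac12\qquad\text{for all }t\le\frac1{n^{11}\epsilon\eta}.$$

The proofs are in App. C. For a large budget $N$, take $\epsilon=N^{-1/3}(\log N)^{-8}$. Then $n^{-22}\epsilon^{-3}>N$, and Thm. 3.1 gives the following.

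**Corollary 3.5.** For every large $N$ there is an MDP with six states, $O(\log N)$ actions, $\gamma=1/2$ and $D=O(\log N)$ on which every run of (1) with $Tm=N$ and $H\ge2$ has cumulative regret
$$N\cdot\mathrm{AR}_T\ge N^{2/3}(\log N)^{-8}.$$

**Remark.** The obstruction comes from the algorithm. The instance is an episodic MDP of length two, where optimistic methods have regret $\widetilde O(\sqrt N)$ (Azar et al., 2017).

## 4 A matching upper bound

We now consider an arbitrary MDP and the method (1) without baseline.

**Theorem 4.1.** Let $0<\lambda\le1$, $\ell=\log(16\kappa^3/\beta^2)$ and $G=2\kappa H+2$. Suppose that
$$2\kappa(H+\kappa)\gamma^H\le\frac\beta4,\qquad \eta\le\min\left\{\frac1{4SnG},\ \frac{m\beta}{30\kappa n\ell^2G^2}\right\}.\tag{3}$$
Then for every $T\ge1$,
$$\mathrm{AR}_T\le\frac{30\kappa^2n\ell^2}{\eta\beta T}+125\,\kappa DS^2n^3\ell\beta.$$

The proof is in App. D. Choose $\beta=\widetilde\Theta(\epsilon/(\kappa DS^2n^3))$ so that the second term is at most $\epsilon/2$. Then take $H=O(\kappa\log(\kappa/\beta))$ and the largest $\eta$ allowed by (3). This gives the following complexity.

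**Corollary 4.2.** For every $\epsilon\in(0,1)$ and every batch size $m$, there are constant hyperparameters such that $\mathrm{AR}_T\le\epsilon$ after
$$T=\widetilde O\left(\frac{S^4n^8D^2}{(1-\gamma)^9\,m\,\epsilon^3}+\frac{S^3n^5D}{(1-\gamma)^5\,\epsilon^2}\right)$$
iterations. In particular, $Tm\times H=\widetilde O(\epsilon^{-3})$ for every $1\le m\le\epsilon^{-1}$.

Both terms match Thm. 3.1 in their dependence on $\epsilon$ and $m$.

## 5 Discussion

The $\widetilde O(\epsilon^{-6})$ guarantee of Yuan et al. (2022) can be improved to $\widetilde O(\epsilon^{-3})$ by retuning their algorithm, and no further. The lower bound does not apply to time-varying hyperparameters. It also uses logarithmically many actions, so it leaves open whether a fixed number of actions allows a smaller exponent. We have not optimized the logarithmic factors in Thm. 3.1 or the polynomial factors in Cor. 4.2.

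# Appendix

## A Related work

### A.1 Lower bounds for softmax policy gradient

Li et al. (2021) prove an exponential lower bound for exact, unregularized PG. We borrow their idea that a state is misled while its successor is still being learned.

Lattimore (2026) studies a diffusion approximation of unregularized PG for bandits. He uses logarithmically many bad actions, together with the conservation of the sum of the logits, to drive a wrong logit far upward. State $v$ uses this device. The observation that very negative logits hardly move, used in Lemma 3.3, also appears there. Baudry et al. (2025) show that unregularized PG on bandits needs a step size of the order of the reward gap to have logarithmic regret.

*Our contributions.* These results do not cover the log barrier, whose purpose is to remove such failures. Thm. 3.1 treats the regularized, discrete-time, stochastic algorithm over its entire hyperparameter range. We know of no earlier lower bound for it beyond the statistical $\Omega(\epsilon^{-2})$.

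### A.2 Sample complexity for the average regret

Zhang et al. (2021) and Yuan et al. (2022) count the iterations at which $\|\nabla L_\lambda\|$ is large, and apply Thm. 5.2 of Agarwal et al. (2021) to the others. For $n$-armed bandits with minimum gap $\Delta_{\min}$, Cesani et al. (2026) obtain $O(n^{11/2}\Delta_{\min}^{-2}\epsilon^{-5})$. Their faster rate assumes a bound on an inverse moment of the probability of the optimal arm.

*Our contributions.* We do not pass through stationarity. We show that every window of $\widetilde O(1/(\eta\beta))$ iterations performs one approximate Bellman update. The comparison with dynamic programming is in the spirit of Bhandari and Russo (2021). The determinant expansion in Lemma B.2 is known; see Attia and Oliu-Barton (2019) and Müller and Montúfar (2022). We use it to bound curvature by suboptimality, a form of non-uniform smoothness (Mei et al., 2021; Vaswani and Babanezhad, 2025).

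## B Auxiliary Lemmas

**Lemma B.1.** If $\sum_a\theta(s,a)=0$, then $\sum_ae^{\theta(s,a)}\ge n$, and so $\pi_\theta(a\mid s)\le e^{\theta(s,a)}/n$. The iterates of (1) satisfy this hypothesis at every state.

*Proof.* The first claim is Jensen's inequality. For the second, both the softmax scores and $b_t$ sum to zero over the actions of each state. ∎

**Lemma B.2.** Let $f$ range over deterministic policies, with transition matrices $P_f$. Define the probability distribution
$$\mu_\theta(f)\propto\det(I-\gamma P_f)\exp\Big(\sum_s\theta(s,f(s))\Big).$$
Then $V^{\pi_\theta}=\mathbb E_{f\sim\mu_\theta}[V^f]$.

*Proof.* The determinant $\det(I-xP_f)$ equals $1$ at $x=0$ and never vanishes on $[0,1)$, so it is positive.

By Cramer's rule, $V^\pi(s)$ is a ratio of two determinants. The denominator is $\det(I-\gamma P_\pi)$. In the numerator, column $s$ is replaced by the reward vector. In both matrices, row $s'$ is the $\pi(\cdot\mid s')$-average of the rows belonging to the individual actions. Multilinearity in the rows gives
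$$V^\pi(s)=\frac{\sum_f\det(I-\gamma P_f)\,V^f(s)\prod_{s'}\pi(f(s')\mid s')}{\sum_f\det(I-\gamma P_f)\prod_{s'}\pi(f(s')\mid s')}.$$
The softmax normalizers cancel. ∎

## C Proof of Section 3

Throughout, $\epsilon$ is small enough, so that $n$ is large, $e^{-n}\le\epsilon^{100}$, and every fixed power of $n$ is at most $\epsilon^{-1/2}$. Constants in $O(\cdot)$ are absolute.

### C.1 Preliminaries for the hard MDP

A direct computation gives
$$J^*-J(\pi)=\frac\Delta8\big(1-\pi(1\mid u)\big)+\frac14\Big(1-\pi(1\mid v)\pi(1\mid w)-\frac{\pi(2\mid v)}2\Big)+\frac2n\big(1-\pi(1\mid w)\big).\tag{4}$$
The middle term is at least $(1-\pi(1\mid v))/8$. Hence $\mathrm{AR}_T\le\epsilon$ implies, with $\alpha=8n^{-4}$,
$$\sum_{t<T}\mathbb E[1-\pi_t(1\mid v)]\le8\epsilon T,\qquad \sum_{t<T}\mathbb E[1-\pi_t(1\mid u)]\le\alpha T.\tag{5}$$
The term $t=0$ shows that $T\ge1/(16\epsilon)$. Moreover, for every real $L>0$,
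$$\mathbb P\big(\pi_t(1\mid v)\le\tfrac12\text{ for all }t\le L\big)\ge\tfrac12\quad\Longrightarrow\quad T\ge\frac L{32\epsilon}.\tag{6}$$
Indeed, the hypothesis and (5) give $\frac14\min\{T,L\}\le8\epsilon T$, and $32\epsilon<1$.

**Gradients.** Write $p=\pi(1\mid v)$, $q=\pi(2\mid v)$, $r=1-p-q$ and $\omega=\pi(1\mid w)$. Differentiating (4) gives
$$\begin{aligned}
\partial_{v,1}J&=\tfrac14p\,(\omega-p\omega-q/2)\le\tfrac14p\omega,\\
\partial_{v,2}J&=\tfrac14q\,(1/2-p\omega-q/2)\ge\tfrac18q(r-p),\\
\partial_{v,a}J&\le0\quad(a\ge3),\\
\partial_{w,1}J&\le(2/n+p/4)\,\omega.
\end{aligned}\tag{7}$$

**Estimators.** For $H\ge2$ we have $J_H=J$. Each $s\in\{u,v,w\}$ is visited at most once, and no nonzero reward precedes the visit. So, for both estimators, a trajectory that does not visit $s$ contributes $0$ to coordinate $(s,a)$. A trajectory that plays $a'$ at $s$ contributes
$$(R-c)\big(\mathbf 1\{a'=a\}-\pi_t(a\mid s)\big)\in[-2,2],\tag{8}$$
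where $R$ is its discounted return and $c$ is the baseline. Since $v$ is visited with probability $1/4$,
$$\mathbb E_t|\hat g_t(v,a)|\le\pi_t(a\mid v)\big(1-\pi_t(a\mid v)\big).\tag{9}$$
By Jensen's inequality, this also holds for $m=\infty$.

### C.2 Proof of Lemma 3.2

Let $p_t=\pi_t(1\mid v)$ and
$$Y=\sum_{t<T}\big(|\hat g_t(v,1)|+n\beta(1-p_t)\big).$$
By (5) and (9), $\mathbb EY\le8(1+n\beta)\epsilon T$. Since $b_t(v,1)=n\beta(1-p_t)-(n-1)\beta$, we have
$$\theta_t(v,1)\le\eta\big(Y-(n-1)\beta t\big)\qquad(t\le T).$$

On the event $\{Y\le(n-1)\beta T/2\}$, Lemma B.1 gives $p_t\le1/2$ for all $T/2\le t<T$. There are at least $T/4$ such times, so by (5) this event has probability at most $64\epsilon\le1/2$. Hence
$$\mathbb EY\ge(n-1)\beta T/4\ge n\beta T/8.$$
Comparing the two bounds gives $n\beta\le64(1+n\beta)\epsilon$, and so $n\beta\le128\epsilon$. ∎

### C.3 Proof of Lemma 3.3 when $m\le1/\epsilon$

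Suppose for contradiction that $\eta/m>n^{10}\epsilon$. By (2), $Tm\le\epsilon^{-3}$. In this proof, set
$$x_t=\theta_t(u,1),\quad p_t=\pi_t(1\mid u),\quad X=\max_{t\le T}|x_t|,\quad \sigma=1+\frac\eta{\sqrt m},\quad B=3n^2\sigma.$$
Note that $\eta T\le\sigma\epsilon^{-3}$. By (8) and Lemma 3.2, we always have $X\le3\sigma\epsilon^{-3}$.

**Step 1: the logit stays bounded.** Call iteration $t$ *good* if both of the following hold:

- No action $a$ with $\theta_t(u,a)\le-n$ is played at $u$.
- Every coordinate of $\hat g_t(u,\cdot)$ is within $n/\sqrt m$ of its conditional mean.

By Lemma B.1 and Hoeffding's inequality, these fail with probabilities at most $me^{-n}$ and $2ne^{-n^2/8}\le e^{-n}$. So all $T$ iterations are good except with probability $2\epsilon^{97}$.

In a good iteration, each logit at $u$ moves by at most
$$\eta(n/\sqrt m+\Delta+n\beta)\le2n\eta/\sqrt m,$$
where we used $\sqrt m\le\epsilon^{-1/2}$. If the logit is at most $-n$, its barrier term is nonnegative and its action is not played. By (8), it then decreases by at most $\eta e^{-n}$.

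Considering the last time a logit was above $-n$, we see that it never falls below
$$-n-2n\eta/\sqrt m-\eta Te^{-n}\ge-3n\sigma.$$
Since the logits sum to zero, we conclude that
$$\mathbb P(X>B)\le2\epsilon^{97}.\tag{10}$$

**Step 2: the total signal is small.** We have $\mathbb E_t[x_{t+1}-x_t]=\eta f_t$, where
$$f_t=\tfrac\Delta8p_t(1-p_t)+n\beta(1-p_t)-(n-1)\beta.$$
Given the action played at $u$, the return has variance at least $(1-\Delta^2)/4\ge1/8$. By (8) and the law of total variance,
$$\mathrm{Var}_t(x_{t+1})\ge\frac{\eta^2}{32m}p_t(1-p_t).\tag{11}$$

Define
$$\Phi=\eta\Delta\sum_{t<T}p_t(1-p_t),\qquad \Psi=\eta n\beta T.$$
Then $\eta\sum_{t<T}|f_t|\le\Phi+\Psi\le\sigma\epsilon^{-3}$. Summing the increments of $x_t^2$ and using (11),
$$\frac{\eta}{32m\Delta}\mathbb E\Phi\le\mathbb E\big[X^2+2X(\Phi+\Psi)\big]\le2B(B+\mathbb E\Phi+\Psi).$$
In the last step, the event $\{X>B\}$ contributes at most $30\sigma^2\epsilon^{91}\le B^2$ by (10). Next,
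$$\frac{64m\Delta B}{\eta}=192n^6\epsilon\Big(\frac m\eta+\sqrt m\Big)\le384n^{-4}=:\zeta.$$
Since $\zeta\le1/2$, we obtain
$$\mathbb E\Phi\le2\zeta(B+\Psi).\tag{12}$$

**Step 3: the logit is small on average.** Let $U$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. If $x_t<1$, then $p_t\le1/2$ by Lemma B.1. Thus (5) gives
$$\mathbb P(x_U<1)\le2\alpha.\tag{13}$$
With (10), it follows that the negative part satisfies $\mathbb Ex_U^-\le2\alpha B+6\sigma\epsilon^{94}\le3\alpha B$.

The formula for $f_t$ and (5) give
$$\mathbb Ex_U\le\mathbb E\Phi+\alpha\Psi-\eta(n-1)\beta\frac{T-1}2\le\mathbb E\Phi+\alpha\Psi-\frac\Psi4.$$
Using (12) and $2\zeta+\alpha\le1/8$, we get $\mathbb Ex_U^++\Psi/8\le(2\zeta+3\alpha)B$. Altogether,
$$\mathbb E|x_U|+\mathbb E\Phi+\Psi=O(\sigma/n^2).\tag{14}$$

**Step 4: contradiction.** By (13), $\mathbb E|x_U|\ge1/2$. So (14) gives $1=O(\sigma/n^2)$.

Next, $M_t=x_t-\eta\sum_{k<t}f_k$ is a martingale. Hence $\mathbb E|M_t|\ge\mathbb E|M_1|$ for $t\ge1$, and the left side of (14) is at least $\mathbb E|M_U|\ge\frac12\mathbb E|M_1|$.

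Write $M_1=(\eta/m)\Sigma$. Here $\Sigma$ is a sum of $m$ centered i.i.d. terms bounded by $4$. By (8) and (11), their variance $s^2$ lies in $[1/(64n),4]$. Thus $\mathbb E\Sigma^4\le16ms^2+3m^2s^4\le36m^2s^2$, and Hölder's inequality gives
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\sqrt m\,s^2}6\ge\frac{\sqrt m}{384n}.$$
So (14) also gives $\eta/\sqrt m=O(\sigma/n)$. Adding the two conclusions yields $\sigma=O(\sigma/n)$, which is false for large $n$. ∎

### C.4 Proof of Lemma 3.3 when $m>1/\epsilon$

Suppose for contradiction that $\eta>n^{10}$. Define the margin
$$\Gamma_t=\theta_t(v,2)-\max_{a\ne2}\theta_t(v,a).$$

At $\theta_0=0$, the barrier term vanishes. By (7), $\partial_{v,2}J\ge1/(10n)$, and $\partial_{v,a}J\le1/(4n^2)$ for $a\ne2$. By Chebyshev's inequality, all coordinates of $\hat g_0(v,\cdot)$ are within $1/(100n)$ of their means, except with probability $O(n^3\epsilon)\le1/4$. On that event, $\Gamma_1\ge\eta/(20n)$.

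While $\Gamma_t\ge\eta/(40n)$, we have $\Gamma_t\ge n$ and so $1-\pi_t(2\mid v)\le ne^{-n}$. Then (9) and Lemma 3.2 give
$$\mathbb E_t|\Gamma_{t+1}-\Gamma_t|\le\mathbb E_t\|\theta_{t+1}(v,\cdot)-\theta_t(v,\cdot)\|_1\le\eta(2ne^{-n}+2n\beta)\le257\eta\epsilon.$$
Let $L=1/(n^2\epsilon)$. Apply Markov's inequality to the total movement of the margin, stopped when it first drops below $\eta/(40n)$. The probability that it falls from $\eta/(20n)$ to that level by time $L$ is at most $257\cdot40/n\le1/4$.

Thus the hypothesis of (6) holds, and $T\ge1/(32n^2\epsilon^2)$. This contradicts (2). ∎

### C.5 Proof of Lemma 3.4

Let $t_0=1/(n^{11}\epsilon\eta)$. All times in this proof are at most $t_0$.

**Step 1: noise and barrier are a bounded perturbation.** Put $\bar\theta_t=\eta\sum_{k<t}\nabla J(\theta_k)$. At $v$ and $w$, each coordinate of $\theta_t-\bar\theta_t$ is the sum of a barrier part and a martingale.

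The barrier part is at most $\eta t_0n\beta\le1/8$ in absolute value. The martingale vanishes if $m=\infty$. Otherwise it has at most $mt_0$ increments, each in an interval of length $4\eta/m$. The squares of these lengths sum to at most $16/n$. By the maximal Azuma–Hoeffding inequality, its absolute value exceeds $1/8$ with probability at most $2e^{-n/512}$.

By a union bound, with probability at least $1/2$,
$$|\theta_t(s,a)-\bar\theta_t(s,a)|\le\tfrac14\qquad\text{for all }t\le t_0,\ s\in\{v,w\}\text{ and all }a.$$
We work on this event, and the rest of the argument is deterministic. At $v$ and $w$, the probabilities $\pi_t$ and $\pi_{\bar\theta_t}$ agree within a factor of $2$. Also, $\bar\theta_t$ sums to zero at each state.

**Step 2: action $2$ builds a lead of order $n$.** Set
$$x_t=\bar\theta_t(v,1),\qquad y_t=\bar\theta_t(v,2),\qquad z_t=\bar\theta_t(w,1).$$
Let $t_1$ be the first time with $y_t\ge n/C_0$, or $\infty$ if there is none. We claim that for $t\le t_1$,
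$$0=y_0\le\dots\le y_t,\qquad x_t\le\frac{C_0y_t}n,\qquad\text{and}\quad z_t\le\frac{C_0y_t}n\ \text{ if }y_t<\log n.\tag{15}$$
This holds at $t=0$. Assume it at some $t<t_1$. Then $x_t\le1$, and $z_t\le1$ if $y_t<\log n$.

By (7), $\bar\theta_t(v,a)\le0$ for $a\ge3$. Together with Jensen's inequality, this gives
$$\frac n2\le(n-2)\exp\Big(-\frac{x_t+y_t}{n-2}\Big)\le\sum_{a\ge3}e^{\bar\theta_t(v,a)}\le n-2.$$
Let $Z=\sum_ae^{\bar\theta_t(v,a)}$, so that $n\le Z\le2(e^{y_t}+n)$. In the notation of (7), evaluated at $\pi_t$,
$$p\le\frac6Z,\qquad r-p\ge\frac n{4Z}-\frac6Z\ge\frac n{5Z},\qquad q\ge\frac{e^{y_t}}{4(e^{y_t}+n)}.$$

If $y_t\ge\log n$, then $q\ge1/8$, and (7) gives
$$y_{t+1}-y_t\ge\frac{\eta n}{320Z},\qquad x_{t+1}-x_t\le\frac{3\eta}{2Z}.$$

If $y_t<\log n$, then $q\ge1/(8n)$, $\omega\le6/n$ and $Z\le4n$. Now (7) gives
$$y_{t+1}-y_t\ge\frac{\eta}{320Z},\qquad x_{t+1}-x_t\le\frac{9\eta}{nZ},\qquad z_{t+1}-z_t\le\frac{21\eta}{n^2}\le\frac{84\eta}{nZ}.$$

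Since $C_0\ge84\cdot320$, (15) holds at $t+1$ in both cases. We have also shown that $\pi_t(1\mid v)\le6/n$ for all $t<t_1$.

**Step 3: the lead persists.** Let $k_0=n/(4C_0)$, so that $\eta t_0\le1/\epsilon\le e^{k_0}$. If $t_1\le t_0$, then (15) gives $y_{t_1}-x_{t_1}\ge2k_0$. By (7) and $\pi_t(1\mid v)\le2e^{x_t-y_t}$,
$$y_{t+1}-x_{t+1}\ge y_t-x_t-\eta e^{-(y_t-x_t)}.$$
By induction, for $t_1\le t\le t_0$,
$$y_t-x_t\ge2k_0-\eta(t-t_1)e^{-k_0}\ge2k_0-1\ge k_0.$$
Hence $\pi_t(1\mid v)\le2e^{-k_0}\le1/2$ at these times too. ∎

### C.6 Proof of Theorem 3.1

Assume (2). By Lemmas 3.2 and 3.3, the hypotheses of Lemma 3.4 hold. Then (6) and Lemma 3.3 give
$$T\ge\frac1{32n^{11}\epsilon^2\eta}\ge\frac1{32n^{21}\bar m\,\epsilon^3}.$$
Since $n\ge32$, this contradicts (2). ∎

## D Proof of Section 4

### D.1 Preliminaries

Let $\nu_t^s(s')$ be the expected discounted number of visits to $s'$ from $s$ under $\pi_t$. Set $\nu_t=\sum_s\rho(s)\nu_t^s$ and $A_t=A^{\pi_t}$. Then $\rho(s)\le\nu_t(s)\le\kappa$ and $|A_t|\le2\kappa$. The softmax policy gradient formula (Agarwal et al., 2021, Lemma C.1) states that
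$$\partial_{s',a}V^{\pi_t}(s)=\nu_t^s(s')\,\pi_t(a\mid s')A_t(s',a).\tag{16}$$

Each score has $\ell_1$ norm at most $2$. So a single-trajectory estimator has $\ell_1$ norm at most $2\kappa H$. Since $\|b_t\|_1\le2\lambda$,
$$\|\theta_{t+1}-\theta_t\|_1\le\eta G\le\tfrac18.$$
The GPOMDP formula and (3) give
$$\|\nabla J_H-\nabla J\|_1\le\sum_{j\ge H}2(j+1)\gamma^j=2\kappa(H+\kappa)\gamma^H\le\beta/4.$$
Thus the drift $d_t=\mathbb E_t[\hat g_t+b_t]$ satisfies
$$d_t=\nabla J(\theta_t)+\tilde b_t,\qquad\|\tilde b_t-b_t\|_1\le\beta/4,\qquad\|\tilde b_t(s,\cdot)\|_2\le2n\beta.\tag{17}$$
Finally, independence within a batch gives, for any $\chi$ determined by the past with $\|\chi\|_\infty\le1$,
$$\mathbb E_t\langle\theta_{t+1}-\theta_t,\chi\rangle^2\le\eta^2\big(\langle d_t,\chi\rangle^2+G^2/m\big).\tag{18}$$

### D.2 Values are almost monotone

Define
$$W^\pi(s)=V^*(s)-V^\pi(s)+J^*-J(\pi)\in[0,4\kappa],\qquad W_t=W^{\pi_t}.$$

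**Lemma D.1.** For every $s$ and $t$,
$$\mathbb E_tW_{t+1}(s)\le\Big(1+\frac{\eta^2G^2}m\Big)W_t(s)+\frac{3\eta Sn^2\beta^2}{\rho(s)}.$$

*Proof.* Let $f\sim\mu_{\theta_t}$ as in Lemma B.2. Let $\chi_f$ be the vector $(\mathbf 1\{f(s')=a\})_{s',a}$ minus its mean, so that $\|\chi_f\|_\infty\le1$. For every $h$, that lemma gives
$$W^{\pi_{\theta_t+h}}(s)=\frac{\mathbb E_f[W^f(s)e^{\langle h,\chi_f\rangle}]}{\mathbb E_f[e^{\langle h,\chi_f\rangle}]}.$$
In particular, $\nabla W_t(s)=\mathbb E_f[W^f(s)\chi_f]$.

The denominator is at least $1$ by Jensen's inequality. Also, $W^f\ge0$ and $e^x\le1+x+x^2$ for $|x|\le1$. Take $h=\theta_{t+1}-\theta_t$ and use (18) with $\langle d_t,\chi_f\rangle^2\le Sn\|d_t\|_2^2$. We obtain
$$\mathbb E_tW_{t+1}(s)\le\Big(1+\frac{\eta^2G^2}m\Big)W_t(s)+\eta\langle\nabla W_t(s),d_t\rangle+4\kappa Sn\eta^2\|d_t\|_2^2.\tag{19}$$

For vectors $g,b$ and a scalar $\nu>0$, we have $\langle g,\nu g+b\rangle\ge-\|b\|_2^2/(4\nu)$. Apply this at each state $s'$, using (16), (17) and $\nu_t\ge\rho(s)\nu_t^s$:
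$$\langle\nabla V^{\pi_t}(s),d_t\rangle\ge-n^2\beta^2\sum_{s'}\frac{\nu_t^s(s')}{\nu_t(s')}\ge-\frac{Sn^2\beta^2}{\rho(s)}.$$
Moreover,
$$\langle\nabla J(\theta_t),d_t\rangle=\langle d_t-\tilde b_t,d_t\rangle\ge\tfrac12\|d_t\|_2^2-2Sn^2\beta^2.$$
Insert both bounds into (19). By (3), $4\kappa Sn\eta\le1/2$, so the terms in $\|d_t\|_2^2$ have a nonpositive sum. ∎

### D.3 Large advantages do not last

Let $L=\lceil4n\ell/(\eta\beta)\rceil$, so that $L\le5n\ell/(\eta\beta)$.

**Lemma D.2.** For every $s$ and $t$, there is a stopping time $\tau\in[t,t+L]$ with
$$\mathbb EA_\tau(s,a_s^*)\le2n\beta/\rho(s).$$

*Proof.* Let $Z_k(a)=e^{-\theta_k(s,a)}$ and $d=d_k(s,a)$. By (18),
$$\mathbb E_kZ_{k+1}(a)\le Z_k(a)\big(1-\eta d(1-\eta d)+\eta^2G^2/m\big).$$
Here $1-\eta d\in[2/3,4/3]$ and $\eta G^2/m\le\beta/4$. By (16) and (17),
$$d\ge\tfrac34\beta-\pi_k(a\mid s)\big(n\beta-\nu_k(s)A_k(s,a)\big)^+.$$
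Lemma B.1 gives $\pi_k(a\mid s)Z_k(a)\le1/n$. Therefore
$$\mathbb E_kZ_{k+1}(a)\le\Big(1-\frac{\eta\beta}4\Big)Z_k(a)+\frac{4\eta}{3n}\big(n\beta-\nu_k(s)A_k(s,a)\big)^+.\tag{20}$$
The last term is at most $2\eta\kappa^2$, because $\beta\le1/2$ and $n\ge2$. Since $Z_0(a)=1$, it follows that $\mathbb EZ_k(a)\le8\kappa^2/\beta$ for all $k$ and $a$.

Let $\tau$ be the first $k\ge t$ with $A_k(s,a_s^*)\le n\beta/\rho(s)$, capped at $t+L$. Let $E=\{\tau=t+L\}$. For $a=a_s^*$ and $t\le k<\tau$, the last term of (20) vanishes. Hence
$$\mathbb E[\mathbf 1_EZ_{t+L}(a_s^*)]\le\frac{8\kappa^2}\beta e^{-\eta\beta L/4}.$$
Since $\prod_aZ_{t+L}(a)=1$, Hölder's inequality gives
$$\mathbb P(E)=\mathbb E\Big[\mathbf 1_E\prod_aZ_{t+L}(a)^{1/n}\Big]\le\frac{8\kappa^2}\beta e^{-\eta\beta L/(4n)}\le\frac\beta{2\kappa}.$$
Thus $\mathbb EA_\tau(s,a_s^*)\le n\beta/\rho(s)+\beta\le2n\beta/\rho(s)$. ∎

### D.4 Proof of Theorem 4.1

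Set
$$\phi=(1+\eta^2G^2/m)^L,\qquad\xi(s)=15Sn^3\ell\beta/\rho(s).$$
By Lemma D.1, the process
$$\Big(1+\frac{\eta^2G^2}m\Big)^{t+L-k}\Big(W_k(s)+\frac{t+L-k}L\,\xi(s)\Big),\qquad t\le k\le t+L,$$
is a supermartingale. So for stopping times $t\le\tau_1\le\tau_2\le t+L$, we have componentwise
$$\mathbb EW_{\tau_2}\le\phi\,(\mathbb EW_{\tau_1}+\xi).\tag{21}$$

Let $\Lambda=\gamma P_*+\frac{1-\gamma}2\mathbf 1\rho^\top$. This matrix is nonnegative, with row sums $1-1/(2\kappa)$. Since $d^{*\top}(I-\Lambda)=\rho^\top/(2\kappa)$,
$$\rho^\top(I-\Lambda)^{-1}=2\kappa\,d^{*\top}.\tag{22}$$
The Bellman equations give
$$V^*(s)-V^\pi(s)=\gamma\big(P_*(V^*-V^\pi)\big)(s)+A^\pi(s,a_s^*).$$
As $\rho^\top W^\pi=2(J^*-J(\pi))$, this can be written as
$$W^\pi(s)=(\Lambda W^\pi)(s)+A^\pi(s,a_s^*).\tag{23}$$

Let $\psi_t=\mathbb EW_t+\xi$. Fix $s$ and take $\tau$ from Lemma D.2. By (23) and (21) on $[t,\tau]$,
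$$\mathbb EW_\tau(s)\le\phi\,(\Lambda\psi_t)(s)+\xi(s).$$
Now apply (21) on $[\tau,t+L]$. Since $s$ is arbitrary,
$$\psi_{t+L}\le\phi^2(\Lambda\psi_t+3\xi).$$

Iterate this $K=\lceil2\kappa\ell\rceil\le3\kappa\ell$ times, starting from $\psi_{t-KL}\le4\kappa\mathbf 1+\xi$. For every $t\ge KL$,
$$\psi_t\le\phi^{2K}\big(4\kappa e^{-\ell}\mathbf 1+3(I-\Lambda)^{-1}\xi\big).$$
By (3),
$$\phi^{2K}\le\exp\Big(\frac{30\kappa n\ell^2\eta G^2}{m\beta}\Big)\le e.$$
Multiplying by $\rho^\top/2$ and using (22), we obtain for $t\ge KL$
$$J^*-\mathbb EJ(\theta_t)\le\frac e2\big(\beta+90\kappa DS^2n^3\ell\beta\big)\le125\,\kappa DS^2n^3\ell\beta.$$
There are $KL\le15\kappa n\ell^2/(\eta\beta)$ earlier iterations, each with suboptimality at most $2\kappa$. Averaging over $t<T$ proves the theorem. ∎
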